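# Sparse GCA at the Minimax Rate by Soft Thresholded Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse generalized correlation analysis (GCA) estimates $r$ leading loading vectors for $k$ datasets when only $s$ of the $p$ variables are relevant. Gao and Ma proved that a hard thresholded gradient method has squared error of order $rs\log p/n$ when the eigengap is a constant. Their bound grows like the inverse eighth power of the gap as the gap closes. We run soft thresholded gradient descent on a shifted log-determinant criterion and prove geometric convergence to the squared error
$$\frac sn\sum_{j=1}^r\frac{\lambda_j}{(\lambda_j-\lambda_{r+1})^2}+\frac{\lambda_r}{(\lambda_r-\lambda_{r+1})^2}\,\frac{s\log(ep/s)}n,$$
where the $\lambda_j$ are the generalized eigenvalues. The result holds for every $k$, $r$ and eigengap. It uses no sample splitting, and it assumes a bounded spectrum only within each dataset. A convex initializer gives a polynomial-time procedure. We prove matching lower bounds that allow a growing number of datasets and cover sparse PCA of correlation matrices.

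## 1 Introduction

Many studies record several sets of features on the same subjects and ask which linear combinations of them vary together. For two sets this is canonical correlation analysis (CCA). Generalized correlation analysis [9] treats any number of sets.

Let $X=(X_{\{1\}}^\top,\dots,X_{\{k\}}^\top)^\top\sim N_p(0,\Sigma)$ with $X_{\{i\}}\in\mathbb R^{p_i}$, and let $\Sigma_0$ be the block diagonal part of $\Sigma$. In the formulation of Gao and Ma [6], the loading matrix $A\in\mathbb R^{p\times r}$ solves
$$\text{maximize }\operatorname{Tr}(L^\top\Sigma L)\quad\text{subject to }L^\top\Sigma_0L=I_r.$$
Its columns are generalized eigenvectors of $(\Sigma,\Sigma_0)$ for the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Sparse GCA assumes that $A$ has at most $s$ nonzero rows and estimates it from $n$ observations. The case $k=2$ is sparse CCA, and $k=p$ is sparse PCA of a correlation matrix.

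Write $\Delta=\lambda_r-\lambda_{r+1}$. The main theorem of [6, Theorem 4.1] assumes that $\Sigma$ has a bounded spectrum. It analyzes a gradient method that keeps $s'\gtrsim s/\Delta^2$ rows after each step, and bounds the final squared error by a multiple of
$$\Big(\frac{s'}s\Big)^3\frac{rs\log p}{n\Delta^2}.$$
The lower bound in the same paper, for bounded $k$, has order $\{rs+\sum_is_i\log(ep_i/s_i)\}/(n\Delta^2)$, where $s_i$ is the sparsity in dataset $i$. The upper bound thus multiplies the rank by the logarithm where the lower bound adds them, and it loses a further factor $\Delta^{-6}$. Its spectral assumption also excludes a factor shared strongly by many datasets, since $\lambda_1$ then grows with $k$.

### 1.1 Main contributions

First, we give a thresholded gradient method that removes both losses and the spectral assumption on $\Sigma$ (Theorem 4.1). Its error bound charges each loading vector according to its own gap $\Delta_j=\lambda_j-\lambda_{r+1}$. The table compares orders of magnitude under the assumptions of [6], with $\bar s=s\log(ep/s)$. If the $s_i$ are given, our error bound also holds with $\bar s=\sum_is_i\log(ep_i/s_i)$.

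| | Gao and Ma | This paper |
|---|---|---|
| Squared error | $rs\log p/(n\Delta^8)$ | $(s\sum_j\Delta_j^{-2}+\bar s\Delta^{-2})/n$ |
| Sample size, given an initializer | $rs\log p/\Delta^4$ | $s\sum_j\Delta_j^{-2}+\bar s\Delta^{-2}$ |
| Allowed error of an initializer with $O(s)$ rows | $\Delta$ | $\sqrt\Delta$ |
| Iterations | $\Delta^{-2}\log n$ | $\Delta^{-1}\log n$ |

Next, we show that a convex program reaches the basin of attraction, and that the spectral tuning parameters can be computed from a guess of $\Delta$ within a factor of two (Corollary 4.4). In the setting of the table, the whole procedure needs $n\gtrsim s^2\log p/\Delta^2$. The initialization bound of [6] verifies the radius condition there only when $n\gtrsim s^2\log p/\Delta^4$.

Finally, we prove lower bounds with the same dependence on every leading eigenvalue, with constants free of $k$ (Theorem 4.5).

### 1.2 Related works

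The closest work is [6], whose model, loss and two-stage design we keep. For $k=2$, minimax rates were obtained by exhaustive search in [4]. Gao, Ma and Zhou [5] attain the rate $s(r+\log p)/(n\Delta^2)$ in polynomial time for a rank $r$ cross-covariance, using sample splitting and a group Lasso. In that special case their method also adapts to sparsity and has separate guarantees for the two datasets.

For one leading generalized eigenvector, Tan et al. [14] analyze a truncated Rayleigh flow. Guan [7] proves rate optimality in multi-block CCA for a proximal gradient method with decaying $\ell_1$ constraints, and obtains further directions by deflation. For sparse principal subspaces of covariance matrices, where there is no unknown $\Sigma_0$, see [3, 16, 18]. To our knowledge, the rate proved here is new for sparse GCA, and no polynomial-time method was known to match the lower bound of [6] for growing $r$ and $k\ge3$.

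Several ingredients are borrowed. Without the shift and with $\Sigma_0=I$, our criterion is that of Miao and Hua [11]. Decreasing thresholds are a homotopy device, as in [19, 7]. The descent argument builds on the analysis of composite gradient methods in [12, 1], and thresholds of size $\sqrt{\log(ep/s)}$ appear for the Lasso in [2]. The initializer and its proof adapt the Fantope relaxations of [17, 5, 6].

### 1.3 Organization of the paper

Section 2 records population properties of the loadings. Section 3 describes the algorithm and its initialization, and Section 4 states the guarantees. All proofs are in the appendices.

### 1.4 Notation

For a matrix $Z$ with $p$ rows, $Z_l$ is its $l$th row and $Z_{\{i\}}$ is its block of rows for dataset $i$. For $I\subset[p]$, the matrix $Z_I$ is $Z$ with the rows outside $I$ set to zero. We write $\operatorname{bd}(\cdot)$ for the block diagonal part. The Frobenius, operator, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $\langle Y,Z\rangle=\operatorname{Tr}(Y^\top Z)$. The orthogonal group is $\mathcal O(r)$.

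The data are i.i.d. copies $X^{(1)},\dots,X^{(n)}$ of $X$. We set $\widehat\Sigma=n^{-1}\sum_tX^{(t)}X^{(t)\top}$ and $\widehat\Sigma_0=\operatorname{bd}(\widehat\Sigma)$. The positive constants $c,C,c_0,C_1,\dots$ depend only on the parameter $\nu$ of Section 4.

## 2 Population Structure of the Loadings

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Let $\bar A$ and $\bar\Lambda$ collect the remaining generalized eigenvectors and eigenvalues, with $(A,\bar A)^\top\Sigma_0(A,\bar A)=I_p$. For every real $\mu$,
$$\Sigma-\mu\Sigma_0=\Sigma_0A(\Lambda-\mu I)A^\top\Sigma_0-N(\mu),\qquad N(\mu)=\Sigma_0\bar A(\mu I-\bar\Lambda)\bar A^\top\Sigma_0.\tag{1}$$
We have $N(\mu)A=0$. If $\mu\ge\lambda_{r+1}$, then $0\preceq N(\mu)\preceq\mu\Sigma_0$. Also $\Sigma\preceq\lambda_1\Sigma_0$ and $\lambda_1\le k$.

The next lemma uses the fact that $\Sigma$ and $\Sigma_0$ have the same diagonal blocks. It takes the place of a bound on the spectrum of $\Sigma$.

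**Lemma 2.1.** *Suppose that $A$ has at most $s$ nonzero rows.*

1. *For every $i$, $A_{\{i\}}^\top\Sigma_{\{ii\}}A_{\{i\}}\preceq\Lambda^{-1}$.*
2. *$\lambda_1+\dots+\lambda_r\le s$.*
3. *If $A$ has a zero row, the $(r+1)$th generalized eigenvalue is at least one.*

Part 1 has a regression interpretation. The eigenvalue equation says that $\Lambda A_{\{i\}}^\top X_{\{i\}}$ is the conditional mean of $A^\top X$ given $X_{\{i\}}$, and a conditional mean has smaller variance than the variable itself.

## 3 Gradient Descent with Soft Thresholding

### 3.1 Motivation

Choose a shift $\mu$ in the eigengap and put $\widehat M=\widehat\Sigma-\mu\widehat\Sigma_0$. On the set where $L^\top\widehat ML\succ0$, define
$$f(L)=\tfrac12\operatorname{Tr}(L^\top\widehat\Sigma_0L)-\tfrac12\log\det(L^\top\widehat ML),\qquad\nabla f(L)=\widehat\Sigma_0L-\widehat ML(L^\top\widehat ML)^{-1}.$$
By (1), the population gradient vanishes at $A$. The inverse matrix divides the $j$th column of the eigenvalue equation by $\lambda_j-\mu$, which has order $\Delta_j$. After this division the curvature is at least a constant in every column, apart from rotations. The noise in an entry of column $j$ has variance $O(\lambda_j/(n\Delta_j^2))$. Thresholding the rows then pays for the sum of these variances, instead of $r$ times the largest.

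Hard thresholding can expand distances, which is the reason for the large $s'$ in [6]. We use soft thresholding, at a level that decreases together with the error.

### 3.2 Algorithm

To describe sparsity, fix a partition of $[p]$ into groups $\mathcal G_h$ and integers $1\le s_h\le|\mathcal G_h|$. A single group corresponds to a bound on the total sparsity. Taking the datasets as groups gives the sparsity condition of [6]. For $l\in\mathcal G_h$ let $\pi_l=s_h/|\mathcal G_h|$, and define
$$s=\sum_hs_h,\qquad\bar s=\sum_hs_h\log\frac{e|\mathcal G_h|}{s_h},\qquad\omega_l^2=\frac1{2s}+\frac{\log(e/\pi_l)}{2\bar s},\qquad\|Z\|_\omega=\sum_l\omega_l\|Z_l\|.$$
Then $s\vee\log p\le\bar s\le s\log(ep/s)$. With a single group, $\omega_l=s^{-1/2}$.

> **Algorithm 1.** The inputs are an initializer $L_0$, a shift $\mu$, a step size $\eta$ and levels $R_0\ge R_\infty>0$. Put $\xi=1-\eta/(16\nu)$ and $R_t=\max(\xi^tR_0,R_\infty)$. For $t=0,\dots,T-1$:
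>
> 1. $V\leftarrow L_t-\eta\nabla f(L_t)$.
> 2. $(L_{t+1})_l\leftarrow(1-\eta R_t\omega_l/\|V_l\|)_+V_l$ for each $l\in[p]$.
>
> The output is $L_T$.

Computed from the data matrix, an iteration costs $O(npr)$ operations.

### 3.3 Initialization via generalized Fantope projection

For $F\in\mathbb R^{p\times p}$, let $\Omega(F)=\|F\|_\omega+\sum_{l,l'}\omega_l\omega_{l'}|F_{ll'}|$. Consider the convex program
$$\text{maximize }\langle\widehat\Sigma,F\rangle-\rho\,\Omega(F)\quad\text{subject to }F\succeq0,\quad\widehat\Sigma_0^{1/2}F\widehat\Sigma_0^{1/2}\preceq I,\quad\langle\widehat\Sigma_0,F\rangle=r.\tag{2}$$
Let $\widehat F$ be any feasible point whose value is within $\rho^2/\Delta$ of the optimum. The columns of $L_0$ are the $r$ leading unit eigenvectors of $\widehat F$, each multiplied by the square root of its eigenvalue. The main change from [6] is the row penalty $\|F\|_\omega$, which allows us to use $L_0$ without truncating it.

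## 4 Theoretical Results

**Parameter space.** Fix $\nu\ge1$ and numbers $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge1$. Let $\mathcal F$ be the set of covariance matrices $\Sigma$ such that:

1. $A$ has at most $s_h$ nonzero rows in each group $\mathcal G_h$;
2. $\nu^{-1}I\preceq\Sigma_0\preceq\nu I$;
3. the $r$ largest generalized eigenvalues are $\lambda_1,\dots,\lambda_r$, and the others are at most $\lambda_{r+1}$.

By Lemma 2.1, the requirement $\lambda_{r+1}\ge1$ is no restriction when $s<p$. The latent variable model of [6] corresponds to $\lambda_{r+1}=1$. The matrix $\Sigma$ may be singular or have a large norm.

Let $S$ be the row support of $A$. Put $v_j=\lambda_j/\Delta_j^2$, so that $v_1\le\dots\le v_r$, and
$$\kappa=\frac{\lambda_r}\Delta,\qquad\kappa_1=\frac{\lambda_1}\Delta,\qquad\epsilon_n^2=\frac1n\Big(s\sum_{j=1}^rv_j+\bar s\,v_r\Big),\qquad\epsilon_n^2(x)=\epsilon_n^2+\frac{\lambda_1v_rx}n.$$
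Since $\lambda_1\le s\le\bar s$, we have $\epsilon_n^2(x)\le(1+x)\epsilon_n^2$.

**Matrix distance.** The loss is $\operatorname{dist}(L,A)=\min_{O\in\mathcal O(r)}\|LO-A\|_F$. With $N_0=N(\lambda_{r+1})$, we measure the quality of an initializer by
$$\operatorname{err}(L)=\operatorname{dist}(L,A)+\Delta^{-1/2}\|N_0^{1/2}L\|_F+\|L_{S^c}\|_\omega.$$

### 4.1 Main results

**Theorem 4.1.** *There is a constant $c_0\in(0,1)$ with the following property. Let $x\ge2$ and*
$$n\ge c_0^{-2}\kappa^2(\bar s+x).\tag{3}$$
*For each $\Sigma\in\mathcal F$, the following holds with probability at least $1-3e^{-x}$. For all inputs satisfying*
$$\lambda_{r+1}\le\mu\le\lambda_r-\frac\Delta8,\qquad0<\eta\le\frac{c_0}{\kappa_1},\qquad\frac{\epsilon_n(x)}{c_0}\le R_\infty\le R_0\le c_0,\qquad\operatorname{err}(L_0)\le c_0R_0,\tag{4}$$
*the iterates of Algorithm 1 are well defined, and for all $t\ge0$,*
$$\operatorname{dist}(L_t,A)\le6\nu\max\Big\{R_\infty,\ \Big(1-\frac\eta{16\nu}\Big)^tR_0\Big\}.$$

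The first term in the maximum is the statistical error and the second is the optimization error. The event does not depend on the inputs, so they may all be computed from the same data.

**Corollary 4.2.** *In Theorem 4.1, take $x=2\bar s/\lambda_1$, $\eta=c_0/\kappa_1$ and $R_\infty=\epsilon_n(x)/c_0$. Then, with probability at least $1-3\exp(-2\bar s/\lambda_1)$,*
$$\operatorname{dist}^2(L_T,A)\le C\epsilon_n^2\qquad\text{for all }T\ge C\kappa_1\log n.$$

Under the assumptions of [6] we have $\lambda_1\le\nu^2$. The sample size requirements in (3) and (4) then say only that $\epsilon_n$ is below a small constant, and the failure probability is at most $3e^{-c\bar s}$.

To interpret the condition on $L_0$, take a single group and suppose that $L_0$ has $s'$ nonzero rows. Then
$$\operatorname{err}(L_0)\le\big(1+\sqrt{\nu\kappa}+\sqrt{s'/s}\big)\operatorname{dist}(L_0,A).$$
A distance of order $\kappa^{-1/2}$ therefore suffices when $s'=O(\kappa s)$. Up to constants, the choice $s'\asymp s/\Delta^2$ with radius of order $\Delta$ in [6] is also covered.

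**Outline of proof.** We show that near $A$ the Hessian of $f$ is uniformly close to its population value, in a norm that combines curvature and sparsity. We rotate each iterate so that $A^\top\Sigma_0L$ is lower triangular. This choice, in place of the usual Procrustes rotation, keeps the ratio $\Delta_1/\Delta$ out of the error bound and the basin. We then bound the $\|\cdot\|_\omega$ norm of each step by the decrease that the step produces. This gives descent without any control on the number of nonzero rows.

### 4.2 Analysis of initialization

**Theorem 4.3.** *There are constants $c_1,C_1,C$ with the following property. Let $x\ge2$, and suppose that $\sqrt{(\bar s+x)/n}\le c_1$, $\epsilon_n(x)\le c_1$ and*
$$C_1\lambda_{r+1}s\sqrt{\frac{\log p+x}n}\le\rho\le c_1\Delta.\tag{5}$$
*For each $\Sigma\in\mathcal F$, with probability at least $1-4e^{-x}$, the initializer of Section 3.3 satisfies*
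$$\operatorname{err}(L_0)\le C\{\rho/\Delta+\epsilon_n(x)\}.$$

Suppose now that we know $\nu$, $r$, the sparsity levels and a number $\underline\Delta\in[\Delta/2,\Delta]$. Compute $L_0$ with $\rho=c_2\underline\Delta$. Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_r$ be the generalized eigenvalues of $(L_0^\top\widehat\Sigma L_0,L_0^\top\widehat\Sigma_0L_0)$. Run Algorithm 1 with
$$\mu=\widehat\lambda_r-\underline\Delta/2,\qquad\eta=\frac{c_0\underline\Delta}{2\widehat\lambda_1},\qquad R_0=c_0,\qquad R_\infty=\frac{2\widehat\epsilon}{c_0}.$$
Here $\widehat\epsilon$ is $\epsilon_n(x)$ evaluated at $(\widehat\lambda_1,\dots,\widehat\lambda_r,\mu)$ in place of $(\lambda_1,\dots,\lambda_{r+1})$.

**Corollary 4.4.** *There are constants $c_2,C_2,C$ with the following property. Let $x\ge2$ and*
$$n\ge C_2\Big\{\frac{\lambda_{r+1}^2s^2(\log p+x)}{\Delta^2}+\bar s+x\Big\}.\tag{6}$$
*For each $\Sigma\in\mathcal F$, with probability at least $1-4e^{-x}$, this procedure satisfies $\operatorname{dist}^2(L_T,A)\le C\epsilon_n^2(x)$ for all $T\ge C\kappa_1\log n$.*

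Already for $k=2$, the planted clique reduction in [5, Theorem 5.1] gives evidence that polynomial-time methods need a sample size of roughly $s^2/\Delta^2$.

### 4.3 A lower bound for general $k$

**Theorem 4.5.** *In each of the following cases,*
$$\inf_{\widehat A}\sup_{\Sigma\in\mathcal F}\mathbb P\big\{\operatorname{dist}^2(\widehat A,A)\ge c\,\psi_n\big\}\ge\frac17.$$

*(a) The groups are the datasets, $3r\le s_i\le p_i$ for all $i$, and $\lambda_1\le(1-2/\nu)k$. Either $\lambda_{r+1}=1$, or all pairs $(p_i,s_i)$ are equal. Here*
$$\psi_n=\sum_{i=1}^k\Big(\epsilon_{n,i}^2\wedge\frac1k\Big),\qquad\epsilon_{n,i}^2=\frac{s_i}n\Big(\sum_{j=1}^rv_j+v_r\log\frac{ep_i}{s_i}\Big).$$

*(b) There is a single group, $k=p$, and $s\ge21r\lambda_1\lambda_{r+1}$. Here $\psi_n=\epsilon_n^2\wedge1$.*

In case (a) we have $\sum_i\epsilon_{n,i}^2=\epsilon_n^2$. Hence $\psi_n\asymp\epsilon_n^2\wedge1$ if the pairs $(p_i,s_i)$ are equal, if $k$ is bounded, or if every $\epsilon_{n,i}^2\le1/k$. In these situations and in case (b), $\epsilon_n^2$ is the minimax rate under (6), and it is attained in polynomial time. We do not claim optimality for unequal datasets with $\lambda_{r+1}>1$, or when $\lambda_1/k\to1$.

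The construction behind the lower bound in [6] has $\lambda_1=\dots=\lambda_r$. When the leading eigenvalues are spread out, $\epsilon_n^2$ can be of smaller order than that bound.

## Appendix A. Proof of Lemma 2.1

Taking $\mu=0$ in (1) gives $\Sigma_0A\Lambda A^\top\Sigma_0\preceq\Sigma$. The $i$th diagonal block of this inequality is
$$\Sigma_{\{ii\}}A_{\{i\}}\Lambda A_{\{i\}}^\top\Sigma_{\{ii\}}\preceq\Sigma_{\{ii\}}.$$
Thus $\|\Sigma_{\{ii\}}^{1/2}A_{\{i\}}\Lambda^{1/2}\|_{\rm op}\le1$, which is part 1. Part 2 follows from
$$\operatorname{Tr}\Lambda=\sum_i\|\Sigma_{\{ii\}}^{1/2}A_{\{i\}}\Lambda^{1/2}\|_F^2\le\sum_i\operatorname{rank}(A_{\{i\}})\le s.$$
If $A_{\{i\}}$ has a zero row, its rank is less than $p_i$. Some $u\ne0$ supported on dataset $i$ then has $A^\top\Sigma_0u=0$. Since $u^\top\Sigma u=u^\top\Sigma_0u$, part 3 follows. ∎

## Appendix B. Proof of Main Results

Write $\epsilon=\epsilon_n(x)$, $\delta=\sqrt{(\bar s+x)/n}$ and $D_0=\Lambda-\lambda_{r+1}I$. For vectors or matrices with $p$ rows, define
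$$b(Z)=\|Z\|_F+\|Z\|_\omega,\qquad a(Z)=\|\Sigma^{1/2}Z\|_F+b(Z),\qquad b^*(W)=\sup_{b(Z)\le1}\langle W,Z\rangle.$$
Right multiplication by a matrix $\Gamma$ increases each of these norms by a factor of at most $\|\Gamma\|_{\rm op}$. The weights satisfy $\sum_{l\in S}\omega_l^2\le\sum_l\pi_l\omega_l^2=1$. Therefore
$$\|Z_S\|_\omega\le\|Z\|_F,\qquad b(A\Gamma)\le2\sqrt\nu\|\Gamma\|_F,\qquad\|A^\top W\|_F\le2\sqrt\nu\,b^*(W).\tag{7}$$

**Events.** Let $P=\Sigma_0AD_0^{1/2}$ and $\widehat P=\widehat\Sigma_0AD_0^{1/2}$. Define the noise matrices
$$W_1=(\widehat\Sigma-\Sigma)AD_0^{-1},\qquad W_2=(\widehat\Sigma_0-\Sigma_0)A\Lambda D_0^{-1},$$
$$E=(\widehat\Sigma-\Sigma)-\lambda_{r+1}(\widehat\Sigma_0-\Sigma_0)-(\widehat P\widehat P^\top-PP^\top).$$
Let $B_1$ be the event that, for all matrices $Y,Z$ of the same size with $p$ rows,
$$|\langle Y,(\widehat\Sigma-\Sigma)Z\rangle|\le C\delta\,a(Y)a(Z),\qquad|\langle Y,(\widehat\Sigma_0-\Sigma_0)Z\rangle|\le C\delta\,b(Y)b(Z).\tag{8}$$
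Let
$$B_2=\{b^*(W_1)\vee b^*(W_2)\le C\epsilon\},\qquad B_3=\Big\{\|E\|_\infty\le C\lambda_{r+1}\sqrt{\frac{\log p+x}n}+\frac{Cr}n\Big\}.$$

**Lemma B.1.** *If $x\ge2$ and $\delta\le1$, then for a large enough $C$ we have $\mathbb P(B_1\cap B_2)\ge1-3e^{-x}$ and $\mathbb P(B_3)\ge1-e^{-x}$.*

The proof is in Section B.7. All other arguments in this appendix are deterministic on these events. We also use a classical perturbation bound for the QR factorization (see [13]), whose short proof we include.

**Lemma B.2.** *Suppose that every matrix on the segment from $Y$ to $Y'$ has full column rank and smallest singular value at least $\sigma$. Their Gram–Schmidt orthonormalizations satisfy $\|U-U'\|_F\le\sqrt2\|Y-Y'\|_F/\sigma$.*

*Proof.* Differentiating $Y=U\mathsf R$ along the segment gives $\dot Y\mathsf R^{-1}=\dot U+U\dot{\mathsf R}\mathsf R^{-1}$. So $\dot U$ and $\dot Y\mathsf R^{-1}$ have the same component orthogonal to $U$. The matrix $U^\top\dot U$ is skew-symmetric and has the same strictly lower triangular part as $U^\top\dot Y\mathsf R^{-1}$. Hence $\|\dot U\|_F\le\sqrt2\|\dot Y\|_F/\sigma$, and we integrate. ∎

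**Local geometry.** Fix $\mu$ as in (4). Write $M=\Sigma-\mu\Sigma_0$, $D=\Lambda-\mu I$ and $N=N(\mu)$. Then $D_0/8\preceq D\preceq D_0$ and $N\preceq N_0+\Delta\Sigma_0$. For $Y,Z\in\mathbb R^{p\times r}$, define
$$T_Z=A^\top\Sigma_0Z,\qquad J_Z=D^{1/2}T_ZD^{-1/2},\qquad[Y,Z]=D^{-1/2}Y^\top\widehat MZD^{-1/2},$$
$$\varphi(Z)^2=\|J_Z\|_F^2+\langle Z,NZD^{-1}\rangle,\qquad\|Z\|_\diamond=b(Z)+\varphi(Z),$$
$$Q(Y,Z)=\langle Y,\Sigma_0Z\rangle+\langle Y,NZD^{-1}\rangle+\operatorname{Tr}(T_YT_Z).$$
Since $\|T_Z\|_F^2\le\langle Z,\Sigma_0Z\rangle$ and $N\preceq\lambda_r\Sigma_0$,
$$|Q(Y,Z)|\le2\nu\|Y\|_F\|Z\|_F+\varphi(Y)\varphi(Z),\qquad\|Z\|_F+\varphi(Z)\le C\sqrt{\kappa_1}\|Z\|_F.\tag{9}$$

**Proposition B.3.** *There are constants $c,C$ such that the following holds on $B_1\cap B_2$ whenever $\kappa\delta+\epsilon+\|H\|_\diamond\le c$. The point $L=A+H$ is in the domain of $f$, and for all $Y,Z$,*
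$$\|[L,L]-I\|_F\le C(\epsilon+\|H\|_\diamond),\tag{10}$$
$$|\langle\nabla f(A),Z\rangle|\le C\epsilon\|Z\|_\diamond,\tag{11}$$
$$|\nabla^2f(L)(Y,Z)-Q(Y,Z)|\le C(\kappa\delta+\epsilon+\|H\|_\diamond)\|Y\|_\diamond\|Z\|_\diamond.\tag{12}$$

Call $L$ *aligned* if $T_L$ is lower triangular with positive diagonal. If $T_L$ is invertible, there is a unique $O\in\mathcal O(r)$ such that $LO$ is aligned. It is the Gram–Schmidt factor of $T_L^\top$, so it is continuous in $L$. Put $H=H(L)=LO-A$ and $q(L)=Q(H,H)$.

The matrix $T_H$ is lower triangular, so $\operatorname{Tr}(T_H^2)\ge0$. The diagonal of $D$ is nonincreasing, so $\|J_H\|_F\le\|T_H\|_F$. These two facts give
$$\|H\|_F^2\le\nu q(L),\qquad\|T_H\|_F^2\vee\varphi(H)^2\le q(L),\qquad\|H\|_\diamond\le3\sqrt{\nu q(L)}+\|L_{S^c}\|_\omega.\tag{13}$$

Define
$$\mathcal E_R(L)=q(L)+R\|L_{S^c}\|_\omega,\qquad\Phi_R(L)=f(L)-f(A)+R(\|L\|_\omega-\|A\|_\omega),$$
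with $\mathcal E_R(L)=\infty$ if $T_L$ is singular. Let
$$\mathcal K(R)=\{L:\mathcal E_R(L)\le32\nu R^2,\ \Phi_R(L)\le4\nu R^2\}.$$

**Proposition B.4.** *Let $c_0$ be small enough. Assume (3), $\eta\kappa_1\le c_0$ and $\epsilon/c_0\le R\le c_0$. On $B_1\cap B_2$, one iteration of Algorithm 1 at level $R$ maps $\mathcal K(R)$ into $\mathcal K(R')$ for every $R'\in[\xi R,R]$. Moreover, $\mathcal E_R(L)\le R^2$ implies $L\in\mathcal K(R)$.*

### B.1 Proof of Theorem 4.1

Work on $B_1\cap B_2$. Rotate $L_0$ so that $\|L_0-A\|_F=\operatorname{dist}(L_0,A)$. Then $\|T_{L_0}-I\|_F\le\sqrt\nu\operatorname{dist}(L_0,A)\le1/2$. Lemma B.2, applied to $I$ and $T_{L_0}^\top$, shows that the aligning rotation has $\|O-I\|_F\le C\operatorname{dist}(L_0,A)$. So $H=H(L_0)$ satisfies $\|H\|_F\le C\operatorname{dist}(L_0,A)$. Since $N_0A=0$,
$$\langle H,NHD^{-1}\rangle\le8\Delta^{-1}\|N_0^{1/2}L_0\|_F^2+8\nu\|H\|_F^2.$$
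Together with (13), this yields
$$\sqrt{q(L_0)}+\|H(L_0)\|_\diamond\le C\operatorname{err}(L_0).\tag{14}$$
For small $c_0$ it follows that $\mathcal E_{R_0}(L_0)\le R_0^2$. Proposition B.4 and induction give $L_t\in\mathcal K(R_t)$ for all $t$. By (13), $\operatorname{dist}(L_t,A)\le\sqrt{32}\,\nu R_t\le6\nu R_t$. ∎

### B.2 Proof of Corollary 4.2

Lemma 2.1 gives $x\ge2$ and $\epsilon_n^2\ge s/(n\lambda_r)\ge1/n$. Also $\epsilon_n^2(x)\le3\epsilon_n^2$. Hence $\xi^TR_0\le R_\infty\le C\epsilon_n$ once $T\ge8\nu\eta^{-1}\log n$. ∎

### B.3 Proof of Proposition B.3

**Step (1): bilinear forms.** Let $[Y,Z]_0$ be defined like $[Y,Z]$, with $M$ in place of $\widehat M$. By (1),
$$[A,A]_0=I,\qquad[A,Z]_0=J_Z,\qquad[Y,Z]_0=J_Y^\top J_Z-D^{-1/2}Y^\top NZD^{-1/2}.$$
In particular, $\|[Y,Z]_0\|_*\le\varphi(Y)\varphi(Z)$.

Put $\bar a(Z)=\|\Sigma^{1/2}Z\|_F+\sqrt{\lambda_r}\,b(Z)$. By (8), $|\langle Y,(\widehat M-M)Z\rangle|\le C\delta\,\bar a(Y)\bar a(Z)$. The inequalities $\Sigma\preceq\mu\Sigma_0+\Sigma_0ADA^\top\Sigma_0$ and $\Lambda D^{-1}\preceq8\kappa I$, together with (7), give
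$$\bar a(ZD^{-1/2})\le C\sqrt\kappa\|Z\|_\diamond,\qquad\bar a(AD^{-1/2}\Gamma)\le C\sqrt\kappa\|\Gamma\|_F.$$
The norm $\bar a$ is invariant under right rotations. Testing against orthogonal matrices, and then against matrices of unit Frobenius norm, we obtain
$$\|[Y,Z]-[Y,Z]_0\|_*\le C\kappa\delta\|Y\|_\diamond\|Z\|_\diamond,\qquad\|[A,Z]-J_Z\|_F\le C\kappa\delta\|Z\|_\diamond.\tag{15}$$

**Step (2): the point $A$.** Let
$$W_3=(\widehat M-M)AD^{-1}=(W_1-\mu W_2\Lambda^{-1})D_0D^{-1}.$$
On $B_2$, (7) gives $\|A^\top W_3\|_F\le C\epsilon$. The matrix $[A,A]-I=D^{-1/2}A^\top W_3D^{1/2}$ is symmetric. On and above the diagonal, its entries are no larger in absolute value than those of $A^\top W_3$. Therefore $\|[A,A]-I\|_F\le C\epsilon$. Expanding $[A+H,A+H]$ and using (15) proves (10). For small $c$, this also shows that $L$ is in the domain of $f$.

Since $\Sigma A=\Sigma_0A\Lambda$, we have $\widehat\Sigma_0A-\widehat MAD^{-1}=(W_2-W_1)D_0D^{-1}$. Thus
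$$\langle\nabla f(A),Z\rangle=\langle(W_2-W_1)D_0D^{-1},Z\rangle-\operatorname{Tr}\{([A,A]^{-1}-I)[A,Z]\}.$$
Each term is at most $C\epsilon\|Z\|_\diamond$ in absolute value, which proves (11).

**Step (3): the Hessian.** With $\Theta=[L,L]$, differentiation gives
$$\nabla^2f(L)(Y,Z)=\langle Y,\widehat\Sigma_0Z\rangle-\operatorname{Tr}(\Theta^{-1}[Y,Z])+\operatorname{Tr}\{\Theta^{-1}([L,Y]+[L,Y]^\top)\Theta^{-1}[L,Z]\}.$$
By (15), $\|[L,Z]-J_Z\|_F\le C(\kappa\delta+\|H\|_\diamond)\|Z\|_\diamond$. Replace $\widehat\Sigma_0$, $\Theta^{-1}$, $[Y,Z]$, $[L,Y]$ and $[L,Z]$ by $\Sigma_0$, $I$, $[Y,Z]_0$, $J_Y$ and $J_Z$. By (8), (10) and (15), the total error is at most the right side of (12). The resulting expression is
$$\langle Y,\Sigma_0Z\rangle-\operatorname{Tr}(J_Y^\top J_Z)+\langle Y,NZD^{-1}\rangle+\operatorname{Tr}\{(J_Y+J_Y^\top)J_Z\}=Q(Y,Z),$$
because $\operatorname{Tr}(J_YJ_Z)=\operatorname{Tr}(T_YT_Z)$. ∎

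### B.4 Proof of Proposition B.4

The constants $C$ in this proof do not depend on $c_0$. The functions $\mathcal E_R$ and $\Phi_R$ are invariant under right rotations, and the iteration commutes with them. We may therefore take $L=A+H$ to be aligned. Write $q=q(L)$ and $G=\nabla f(L)$.

**Step (1): comparison of $\Phi_R$ and $\mathcal E_R$.** Assume only that $\mathcal E_R(L)\le32\nu R^2$. Then $\|H\|_\diamond\le50\nu R$ by (13). Integrating (12) along the segment from $A$ to $L$ and using (11) gives, for small $c_0$ and all $Y$,
$$|\langle G,Y\rangle-Q(H,Y)|\le Cc_0R\|Y\|_\diamond,\qquad|\langle G,H\rangle-q|\le R^2,\qquad|f(L)-f(A)-q/2|\le R^2.\tag{16}$$
The first of these bounds and (9) imply
$$|\langle G,Y\rangle|\le\tfrac14R\|Y\|_\omega+C\sqrt{\kappa_1}R\|Y\|_F.\tag{17}$$
By (7) and (13),
$$R\,\big|\|L\|_\omega-\|A\|_\omega-\|L_{S^c}\|_\omega\big|\le R\|H\|_F\le q/4+\nu R^2.$$
Combining this with (16), we find that $\mathcal E_R(L)\le32\nu R^2$ implies
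$$\tfrac14\mathcal E_R(L)-2\nu R^2\le\Phi_R(L)\le\mathcal E_R(L)+2\nu R^2.\tag{18}$$
This proves the last assertion of the proposition. It also shows that $\mathcal E_R\le24\nu R^2$ on $\mathcal K(R)$.

**Step (2): the size of a step.** Let $L\in\mathcal K(R)$, and let $L^+=L+Z$ be the next iterate. The step $Z$ minimizes
$$\langle G,Z\rangle+\frac1{2\eta}\|Z\|_F^2+R\|L+Z\|_\omega.\tag{19}$$
Thus $Z_l=-\eta(G_l+R\omega_lu_l)$, where $u_l$ is a subgradient of the Euclidean norm at $L_l^+$. Define the decrements
$$\mathcal D_l=-\langle G_l,Z_l\rangle+R\omega_l(\|L_l\|-\|L_l^+\|),\qquad\mathcal D=\sum_l\mathcal D_l.$$
The subgradient inequality gives $\mathcal D_l\ge\|Z_l\|^2/\eta$, and hence
$$\kappa_1\|Z\|_F^2\le c_0\mathcal D.\tag{20}$$
Splitting the rows into $S$ and $S^c$ gives
$$\|L\|_\omega-\|L^+\|_\omega\le2\|Z\|_F+2\|L_{S^c}\|_\omega-\|Z\|_\omega.$$
With (17) and (20), this yields $\mathcal D\le CR\sqrt{\mathcal D}+64\nu R^2$. So $\mathcal D\le CR^2$.

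We next bound $\|Z\|_\omega$. Let $I=\{l:\|G_l\|>R\omega_l/2\}$. Apply (17) with $Y_l=\omega_lG_l/\|G_l\|$ for $l\in I$ and $Y_l=0$ otherwise. This gives $\sum_{l\in I}\omega_l^2\le C\kappa_1$. By Cauchy–Schwarz and (20), $\|Z_I\|_\omega\le C\sqrt{\mathcal D}$.

For $l\notin I$ we have $\mathcal D_l\ge R\omega_l\|Z_l\|/2$, as two cases show.

- If $L_l^+=0$, then $Z_l=-L_l$ and $\mathcal D_l\ge(R\omega_l-\|G_l\|)\|Z_l\|$.
- If $L_l^+\ne0$, then $\|u_l\|=1$. So $\|Z_l\|\ge\eta R\omega_l/2$, and the claim follows from $\mathcal D_l\ge\|Z_l\|^2/\eta$.

Hence $\|Z_{I^c}\|_\omega\le2\mathcal D/R\le C\sqrt{\mathcal D}$. With (9) and (20), we conclude that
$$\|Z\|_\diamond\le C\sqrt{\mathcal D}\le CR.\tag{21}$$

**Step (3): descent.** By (21), Proposition B.3 applies on the whole segment from $L$ to $L^+$. On this segment, (9), (12), (20) and (21) give
$$\nabla^2f(Z,Z)\le C\kappa_1\|Z\|_F^2+Cc_0\|Z\|_\diamond^2\le Cc_0\mathcal D\le\mathcal D.$$
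Taylor's formula and convexity of the penalty imply
$$\Phi_R(L+\theta Z)\le\Phi_R(L)-\theta\mathcal D/2\le4\nu R^2,\qquad0\le\theta\le1.\tag{22}$$
By (18) and (22), the conditions $\mathcal E_R\le24\nu R^2$ and $\mathcal E_R<32\nu R^2$ are equivalent on the segment. The second condition is open. The first is closed, because it forces $\|T_H\|_F\le1/2$ by (13) and so keeps $T_L$ away from the singular matrices. Both hold at $\theta=0$. By connectedness, $\mathcal E_R(L^+)\le24\nu R^2$.

**Step (4): contraction.** Let $\alpha=\eta/\nu\le1$, and compare $Z$ with $-\alpha H$ in (19). Convexity of the penalty gives
$$\mathcal D\ge\alpha\{\langle G,H\rangle+R(\|L\|_\omega-\|A\|_\omega)\}-\frac{\alpha^2}{2\eta}\|H\|_F^2.$$
By (16), the expression in braces is at least $\Phi_R(L)+q/2-2R^2$. By (13), the subtracted term is at most $\alpha q/2$. Thus $\mathcal D\ge\alpha(\Phi_R(L)-2R^2)$, and (22) gives
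$$\Phi_R(L^+)\le\Big(1-\frac\eta{2\nu}\Big)\Phi_R(L)+\frac\eta\nu R^2\le(4\nu-\eta)R^2.$$

It remains to lower the level to $R'$. We have $\|A\|_\omega-\|L^+\|_\omega\le\|H(L^+)\|_F\le5\nu R$ and $R-R'\le\eta R/(16\nu)$. Therefore
$$\Phi_{R'}(L^+)\le\Big(4\nu-\eta+\frac{5\eta}{16}\Big)R^2\le4\nu\xi^2R^2\le4\nu R'^2.$$
Finally, $\xi\ge15/16$ gives $\mathcal E_{R'}(L^+)\le24\nu R^2\le32\nu R'^2$. ∎

### B.5 Proof of Theorem 4.3

Work on $B_1\cap B_2\cap B_3$. By (7),
$$\|A^\top\widehat\Sigma_0A-I\|_F=\|A^\top W_2D_0\Lambda^{-1}\|_F\le C\epsilon.\tag{23}$$
For small $c_1$, the matrix $\widetilde A=A(A^\top\widehat\Sigma_0A)^{-1/2}$ satisfies $\|\widetilde A-A\|_F\le C\epsilon$, and its smallest singular value is at least $c$. The matrix $\widetilde F=\widetilde A\widetilde A^\top$ is feasible in (2). Put $Z=\widehat F-\widetilde F$.

**Step (1): a basic inequality.** Since $\widetilde F$ is supported on $S\times S$, we have $\Omega(\widehat F)-\Omega(\widetilde F)\ge\Omega(Z)-4\|Z\|_F$. Near optimality of $\widehat F$ gives
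$$\rho\,\Omega(Z)\le\langle\widehat\Sigma,Z\rangle+4\rho\|Z\|_F+\rho^2/\Delta.$$
By (1), $\widehat\Sigma=\lambda_{r+1}\widehat\Sigma_0+\widehat P\widehat P^\top-N_0+E$. We bound the inner product of each term with $Z$. The constraints give $\langle\widehat\Sigma_0,Z\rangle=0$, and $N_0A=0$ gives $\langle N_0,Z\rangle=\langle N_0,\widehat F\rangle\ge0$.

Lemma 2.1 implies $r\Delta\le s$. So (5) gives $sr/n\le s^2/(n\Delta)\le\rho/C_1^2$. Since $\omega_l\omega_{l'}\ge1/(2s)$, a large $C_1$ ensures that
$$\langle E,Z\rangle\le2s\|E\|_\infty\Omega(Z)\le\rho\,\Omega(Z)/2.$$

Let $Y=\widehat\Sigma_0^{1/2}\widehat F\widehat\Sigma_0^{1/2}$, $\Pi=\widehat\Sigma_0^{1/2}\widetilde F\widehat\Sigma_0^{1/2}$ and $K=\widehat\Sigma_0^{1/2}AD_0A^\top\widehat\Sigma_0^{1/2}$. Then $\Pi$ is the projection onto the range of $K$, and $K\succeq\Delta\Pi/2$ by (23). Using $0\preceq Y\preceq I$ and $\operatorname{Tr}Y=r$,
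$$-\langle\widehat P\widehat P^\top,Z\rangle=\langle K,I-Y\rangle\ge\frac\Delta2(r-\langle\Pi,Y\rangle)\ge\frac\Delta4\|Y-\Pi\|_F^2.$$
Collecting these bounds,
$$\frac\Delta4\|\widehat\Sigma_0^{1/2}Z\widehat\Sigma_0^{1/2}\|_F^2+\langle N_0,\widehat F\rangle+\frac\rho2\Omega(Z)\le4\rho\|Z\|_F+\frac{\rho^2}\Delta.\tag{24}$$

**Step (2): removing $\widehat\Sigma_0$.** For small $\delta$, (8) implies that every $V$ with $p$ rows satisfies
$$c\|V\|_F-C\sqrt\delta\|V\|_\omega\le\|\widehat\Sigma_0^{1/2}V\|_F\le Cb(V).$$
The upper bound, applied to each row of $Z$, gives $\|Z\widehat\Sigma_0^{1/2}\|_\omega\le C\Omega(Z)$. Applying the lower bound twice then gives
$$\|\widehat\Sigma_0^{1/2}Z\widehat\Sigma_0^{1/2}\|_F\ge c\|Z\|_F-C\sqrt\delta\,\Omega(Z).$$
If $\|Z\|_F\ge\rho/\Delta$, then (24) gives $\Omega(Z)\le10\|Z\|_F$. For small $c_1$, the last display and (24) then give $c\Delta\|Z\|_F^2\le5\rho\|Z\|_F$. So $\|Z\|_F\le C\rho/\Delta$ in either case, and (24) yields
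$$\|Z\|_F+\Omega(Z)\le C\rho/\Delta,\qquad\langle N_0,\widehat F\rangle\le C\rho^2/\Delta.$$

**Step (3): rounding.** The matrix $L_0L_0^\top$ is a best rank $r$ approximation of $\widehat F$, so $\|L_0L_0^\top-\widetilde F\|_F\le2\|Z\|_F$. Lemma 5.4 of [15] states that, for $U,V\in\mathbb R^{p\times r}$,
$$\operatorname{dist}^2(U,V)\le\frac{\|UU^\top-VV^\top\|_F^2}{2(\sqrt2-1)\sigma_r^2(V)},$$
where $\sigma_r$ is the smallest singular value. Hence $\operatorname{dist}(L_0,A)\le C(\rho/\Delta+\epsilon)$.

Next, $L_0L_0^\top\preceq\widehat F$ gives $\|N_0^{1/2}L_0\|_F^2\le C\rho^2/\Delta$. Finally, $L_0=\widehat FL_0(L_0^\top L_0)^{-1}$, and $\sigma_r(L_0)\ge c$ for small $c_1$. Therefore
$$\|(L_0)_{S^c}\|_\omega\le C\|\widehat F_{S^c}\|_\omega\le C\Omega(Z).$$
This bounds all three terms of $\operatorname{err}(L_0)$. ∎

### B.6 Proof of Corollary 4.4

Lemma 2.1 gives $rv_r\le s/\Delta^2$ and $\lambda_1v_r\le s^2/\Delta^2$. Also $v_r\le\kappa^2\le2+2\lambda_{r+1}^2/\Delta^2$. Hence (6) implies $\kappa^2\delta^2+\epsilon^2\le C/C_2$. Choose $c_2$ small and then $C_2$ large. Then (3) and (5) hold, and on $B_1\cap B_2\cap B_3$ we can make $\operatorname{err}(L_0)$ smaller than any prescribed constant, in particular $c_0^2$.

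To check the tuning parameters, take $L_0$ aligned. Apply (10) and (14) with the shift $\lambda_{r+1}$, and use (23) together with $\|\widehat\Sigma_0^{1/2}H\|_F\le Cb(H)$. This gives
$$0.96D_0\preceq L_0^\top(\widehat\Sigma-\lambda_{r+1}\widehat\Sigma_0)L_0\preceq1.04D_0,\qquad0.96I\preceq L_0^\top\widehat\Sigma_0L_0\preceq1.04I.$$
By the Courant–Fischer theorem, $\widehat\lambda_j-\lambda_{r+1}\in[0.9\Delta_j,1.1\Delta_j]$. Consequently,
$$\mu-\lambda_{r+1}\in[0.4\Delta,0.85\Delta],\qquad\widehat\lambda_j\in[0.9\lambda_j,1.1\lambda_j],\qquad\widehat\lambda_j-\mu\in[0.05\Delta_j,1.1\Delta_j].$$
So $\epsilon\le2\widehat\epsilon\le C\epsilon$ and $c/\kappa_1\le\eta\le c_0/\kappa_1$. All conditions in (4) hold for large $C_2$, and we conclude as in Section B.2. ∎

### B.7 Proof of Lemma B.1

**Step (1): two moment bounds.** Let $m_l=2+\log(1/\pi_l)$. Then $m_l\le4\bar s\omega_l^2$ and $m_l\le2\bar s\le2n$. For any random matrix $W$ with $p$ rows,
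$$(\mathbb E\|W_l\|^{m_l})^{1/m_l}\le\sigma\omega_l\text{ for all }l\quad\Longrightarrow\quad\mathbb E\,b^*(W)\le(e+1)\sigma.\tag{25}$$
Indeed, the rows with $\|W_l\|\le e\sigma\omega_l$ contribute at most $e\sigma\|Z\|_\omega$ to $\langle W,Z\rangle$. The other rows have expected squared Frobenius norm at most
$$\sum_l\frac{\mathbb E\|W_l\|^{m_l}}{(e\sigma\omega_l)^{m_l-2}}\le\sigma^2\sum_l\pi_l\omega_l^2=\sigma^2.$$

Next let $y$ be a linear function of $X$ with $\operatorname{Cov}(y)\preceq\Upsilon$. Let $\zeta$ be the sample average of $X_ly-\mathbb EX_ly$. For $1\le m\le2n$,
$$(\mathbb E\|\zeta\|^m)^{1/m}\le C\sqrt{(\operatorname{Tr}\Upsilon+m\|\Upsilon\|_{\rm op})/n}.\tag{26}$$
To see this, write $y=\beta X_l/\sqrt{\Sigma_{ll}}+y'$ with $y'$ independent of $X_l$. Then $\beta\beta^\top+\operatorname{Cov}(y')\preceq\Upsilon$. The vector $\zeta$ has the law of
$$\sqrt{\Sigma_{ll}}\,\{\beta(\chi/n-1)+\sqrt\chi\,y'/n\},$$
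where $\chi\sim\chi_n^2$ is independent of $y'$. The $L^m$ norms of $\chi/n-1$, $\sqrt\chi$ and $\|y'\|$ are at most $C\sqrt{m/n}$, $C\sqrt n$ and $C\sqrt{\operatorname{Tr}\Upsilon+m\|\Upsilon\|_{\rm op}}$. This proves (26).

**Step (2): the event $B_1$.** Write the data matrix as $\mathbf G\Sigma^{1/2}$, where $\mathbf G$ is an $n\times p$ standard Gaussian matrix. By [10, Theorem 1.4], for a bounded set $\mathcal T\subset\mathbb R^p$, with probability at least $1-e^{-x}$,
$$\sup_{w\in\mathcal T}\big|\|\mathbf Gw\|-\sqrt n\|w\|\big|\le C\Big(\mathbb E\sup_{w\in\mathcal T}\langle g,w\rangle+\sqrt x\sup_{w\in\mathcal T}\|w\|\Big),\qquad g\sim N_p(0,I).$$
Take $\mathcal T=\{\Sigma^{1/2}u:a(u)\le1\}$. Its radius is at most one. By (25), its Gaussian width is at most $\mathbb E\,b^*(X)\le C\sqrt{\bar s}$. Since $\delta\le1$, we get $|u^\top(\widehat\Sigma-\Sigma)u|\le C\delta\,a(u)^2$ for all $u$.

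Polarization gives the first bound of (8) for vectors. It extends to matrices by summing over columns, since Minkowski's inequality gives $\sum_ja(z_j)^2\le a(Z)^2$ for the columns $z_j$ of $Z$.

For the second bound, let $\mathsf S$ be the diagonal matrix that multiplies each dataset by an independent random sign. Then
$$\widehat\Sigma_0-\Sigma_0=\mathbb E_{\mathsf S}\,\mathsf S(\widehat\Sigma-\Sigma)\mathsf S,\qquad\mathbb E_{\mathsf S}\,a(\mathsf SZ)^2\le2\langle Z,\Sigma_0Z\rangle+2b(Z)^2\le Cb(Z)^2.$$
So the second bound follows from the first by Cauchy–Schwarz. Thus $\mathbb P(B_1)\ge1-e^{-x}$.

**Step (3): the event $B_2$.** Let row $l$ belong to dataset $i$. The $l$th rows of $W_1$ and $W_2$ have the form in (26), with $y=D_0^{-1}A^\top X$ and $y=D_0^{-1}\Lambda A_{\{i\}}^\top X_{\{i\}}$ respectively. By Lemma 2.1, both covariances are at most $\operatorname{diag}(v_1,\dots,v_r)$. Since $(\sum_jv_j+m_lv_r)/n\le4\epsilon_n^2\omega_l^2$, (25) gives
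$$\mathbb E\,b^*(W_1)\vee\mathbb E\,b^*(W_2)\le C\epsilon_n.$$

We now show that both functions are Lipschitz in $\mathbf G$ on $B_1$. Fix $Z$ with $b(Z)\le1$. The quantities $\langle W_1,Z\rangle$ and $\langle W_2,Z\rangle$ equal $\langle\widehat\Sigma-\Sigma,\Xi\rangle$ for, respectively,
$$\Xi=\Xi_1=ZD_0^{-1}A^\top,\qquad\Xi=\Xi_2=\operatorname{bd}(ZD_0^{-1}\Lambda A^\top).$$
Each is quadratic in $\mathbf G$, and its gradient has norm at most
$$n^{-1/2}\big(\|\widehat\Sigma^{1/2}\Xi\Sigma^{1/2}\|_F+\|\Sigma^{1/2}\Xi\widehat\Sigma^{1/2}\|_F\big).\tag{27}$$
Let $\Sigma'$ be either $\Sigma$ or $\widehat\Sigma$. On $B_1$, (7), (8) and Lemma 2.1 give
$$\langle Z,\Sigma'Z\rangle\le C\lambda_1,\quad\langle Z,\operatorname{bd}(\Sigma')Z\rangle\le C,\quad A^\top\Sigma'A\preceq C\Lambda,\quad A_{\{i\}}^\top\Sigma'_{\{ii\}}A_{\{i\}}\preceq C\Lambda^{-1}.$$
For $\Xi_1$, the first and third bounds show that both norms in (27) are at most $C\sqrt{\lambda_1v_r}$. For $\Xi_2$, use $\Sigma\preceq\lambda_1\Sigma_0$ and the fact that $\Xi_2\Sigma_0\Xi_2^\top$ is block diagonal:
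$$\|\widehat\Sigma^{1/2}\Xi_2\Sigma^{1/2}\|_F^2\le\lambda_1\sum_i\|\widehat\Sigma_{\{ii\}}^{1/2}Z_{\{i\}}D_0^{-1}\Lambda A_{\{i\}}^\top\Sigma_{\{ii\}}^{1/2}\|_F^2\le C\lambda_1v_r.$$
The other norm is bounded in the same way, with the sample and population blocks exchanged.

The increment of a quadratic function is the inner product of the displacement with the average of its two endpoint gradients. Taking the supremum over $Z$, we see that $b^*(W_1)$ and $b^*(W_2)$ are $C\sqrt{\lambda_1v_r/n}$-Lipschitz on $B_1$.

Extend each to all $\mathbf G$ with the same Lipschitz constant. Markov's inequality and $\mathbb P(B_1)\ge1-e^{-2}$ show that the extensions have medians at most $C\epsilon_n$. By Gaussian concentration, each exceeds $C\epsilon_n+C\sqrt{\lambda_1v_rx/n}$ with probability at most $e^{-x}$. Hence $\mathbb P(B_1\cap B_2)\ge1-3e^{-x}$.

**Step (4): the event $B_3$.** The rows of $P$ have norm at most $\sqrt\nu$, since $PP^\top\preceq\Sigma$. A row of $\widehat P-P$ has the form in (26) with $y=D_0^{1/2}A_{\{i\}}^\top X_{\{i\}}$, and $\operatorname{Cov}(y)\preceq I_r$ by Lemma 2.1.

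Take $m=\log(3p^2)+x\le2n$. By (26), Markov's inequality and a union bound, the following holds with probability at least $1-e^{-x}$. All entries of $\widehat\Sigma-\Sigma$ and of $(\widehat P-P)P^\top$ are at most $C\sqrt{m/n}$ in absolute value, and all rows of $\widehat P-P$ have squared norm at most $C(r+m)/n$. Expanding $\widehat P\widehat P^\top-PP^\top$ shows that $B_3$ then holds. ∎

## Appendix C. Proof of Lower Bound

We first prove case (a) of Theorem 4.5. The argument combines the methods of Assouad and Fano [20]. Symbols introduced here are local to this appendix.

**Step I: a factor model.** Let $q_0=\lceil2\lambda_{r+1}\rceil-1$. Put $q=q_0$ if $q_0-1\le k/\nu$, and $q=k$ otherwise. Form $g=\lfloor k/q\rfloor$ clusters of $q$ datasets each, and let $k'=gq$. The hypotheses force $\nu>2$ and give
$$k'-\lambda_1\ge k/\nu,\qquad g\lambda_{r+1}\ge k/(4\nu).\tag{28}$$
If $\lambda_{r+1}=1$ then $q=1$. So in all cases the datasets in cluster $h$ have a common dimension and sparsity, which we denote by $p_h$ and $s_h$.

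Set $\beta=(\lambda_{r+1}-1)/(q-1)\in[0,1)$, with $\beta=0$ if $q=1$. Let $\Gamma=\operatorname{diag}(\gamma_j)$, where $\gamma_j=\Delta_j/(k'-\lambda_j)$. Then $1+\gamma_j\le\nu$ and $k'\gamma_j\le\nu\Delta_j$. Given matrices $U_h\in\mathbb R^{p_h\times r}$ with orthonormal columns, let
$$X_{\{i\}}=U_h\Gamma^{1/2}z+\sqrt\beta\,y_h+\sqrt{1-\beta}\,e_i\qquad\text{for }i\text{ in cluster }h,$$
and let $X_{\{i\}}=e_i$ for the unused datasets. Here $z$, the $y_h$ and the $e_i$ are independent standard Gaussian vectors.

Let $V$ have blocks $U_h/\sqrt{k'}$ on cluster $h$ and zero blocks on the unused datasets. Then $V^\top V=I$ and
$$\Sigma=\Psi+k'V\Gamma V^\top,$$
where $\Psi$ does not depend on the $U_h$. We have $0\prec\Psi\preceq\lambda_{r+1}I$ and $\Psi V=\lambda_{r+1}V$. Also $I\preceq\Sigma_0\preceq\nu I$ and $\Sigma_0V=V(I+\Gamma)$.

The columns of $V$ are therefore generalized eigenvectors, with eigenvalues $(\lambda_{r+1}+k'\gamma_j)/(1+\gamma_j)=\lambda_j$. On their orthogonal complement, the generalized Rayleigh quotient is at most $\lambda_{r+1}$. Thus $A=V(I+\Gamma)^{-1/2}$, and $\Sigma\in\mathcal F$ if each $U_h$ has at most $s_h$ nonzero rows.

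**Step II: the hypotheses.** Let $U_h$ be the Gram–Schmidt orthonormalization of $(I_r,Z_h^\top)^\top$, where $Z_h$ has $p_h-r$ rows. Put
$$w_h=\lfloor(s_h-r)/2\rfloor\ge s_h/6,\qquad b_h=\lfloor(p_h-r-w_h)/w_h\rfloor\ge1\vee\frac{p_h}{3s_h}.$$
We build $Z_h$ from separate choices, which we call sites. Site $a$ has an amplitude $\zeta_a$, a column $j(a)$ and $K_a$ possible values. There are two kinds.

- Each entry in the first $w_h$ rows is a site. It equals $\pm\zeta_a$, so $K_a=2$.
- From the other rows, form $w_h$ disjoint bins of size $b_h$. Each bin is a site. It has exactly one nonzero entry, which lies in column $r$ and equals $\pm\zeta_a$, so $K_a=2b_h$.

All other entries vanish, so $U_h$ has at most $r+2w_h\le s_h$ nonzero rows. For a small constant $c'$, choose
$$\zeta_a^2=c'\tau_h\,k\,v_{j(a)}\log(K_a)/n,$$
where $\tau_h\in(0,1]$ is the largest number for which $\|Z_h\|_F^2\le1$. Then $\|Z_h\|_F^2\ge c(1\wedge k\epsilon_{n,i}^2)$ for $i$ in cluster $h$. Either $g=k$ or all datasets have the same size and sparsity. In both cases,
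$$\frac1g\sum_a\zeta_a^2\ge c\,\psi_n.\tag{29}$$

**Step III: separation.** Consider two hypotheses, the second marked by primes. For $i$ in cluster $h$, the matrix $(-Z_h',I)$ annihilates $A'_{\{i\}}O$ for every $O\in\mathcal O(r)$. It maps $A_{\{i\}}$ to
$$k'^{-1/2}(Z_h-Z_h')\mathsf R_h^{-1}(I+\Gamma)^{-1/2},$$
where $\mathsf R_h$ is the triangular Gram–Schmidt factor. Both $(-Z_h',I)$ and $\mathsf R_h$ have operator norm at most $\sqrt2$. Hence
$$\operatorname{dist}^2(A,A')\ge\frac1{4\nu g}\sum_h\|Z_h-Z_h'\|_F^2\ge\frac1{2\nu g}\sum_a\zeta_a^2\,\mathbf 1\{\text{the hypotheses differ at }a\}.\tag{30}$$

**Step IV: divergence.** Suppose that two hypotheses differ only at site $a$, and let $j=j(a)$. The first $j-1$ columns of $V$ and $V'$ agree. Lemma B.2 gives $\|V-V'\|_F^2\le8\zeta_a^2/g$.

Let $\Theta=k'\Gamma/\lambda_{r+1}=\operatorname{diag}(\theta_1,\dots,\theta_r)$ and $\widetilde\Theta=\Theta(I+\Theta)^{-1}$. Both have nonincreasing diagonals, and $\Sigma^{-1}=\Psi^{-1}-\lambda_{r+1}^{-1}V\widetilde\Theta V^\top$. The sum of the two Kullback–Leibler divergences between the sample laws is
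$$\begin{aligned}\mathcal J&=\frac n2\operatorname{Tr}\{(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})\}\\&=\frac n2\big\langle V\Theta V^\top-V'\Theta V'^\top,\ V\widetilde\Theta V^\top-V'\widetilde\Theta V'^\top\big\rangle\le\frac{2n\theta_j^2}{1+\theta_j}\|V-V'\|_F^2.\end{aligned}$$
The last step is Cauchy–Schwarz, after cancelling the first $j-1$ columns. Since $\theta_j\le C\Delta_j/\lambda_{r+1}$, we have $\theta_j^2/(1+\theta_j)\le C/(\lambda_{r+1}v_j)$. By (28), a small $c'$ ensures that
$$\mathcal J\le\frac{Cn\zeta_a^2}{kv_j}\le\frac14\log K_a.\tag{31}$$

**Step V: testing.** Give the sites independent uniform priors. Given an estimator $\widehat A$, choose the hypothesis whose loading matrix is nearest to it. Fix a site $a$ and condition on the others. By (31), the choice is wrong at $a$ with probability at least $1/4$. For $K_a=2$ this follows from Pinsker's inequality. For $K_a\ge4$ it follows from Fano's bound $1-(\max\mathcal J+\log2)/\log K_a$.

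The fraction of wrong sites, weighted by $\zeta_a^2$, thus lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. The chosen loading matrix is within $2\operatorname{dist}(\widehat A,A)$ of $A$. Now (29) and (30) prove case (a).

**Step VI: correlation matrices.** For case (b), form $k_0=\lceil6\lambda_1\lambda_{r+1}\rceil$ artificial blocks, each of dimension $\lfloor p/k_0\rfloor$ and sparsity $\lfloor s/k_0\rfloor\ge3r$. Leftover variables are independent standard normals. Use the construction above with $k_0$ in place of $k$, with $q=q_0$, and with $\gamma_j=\Delta_j/(k'-1)$.

Since $q\le k_0/3$, we have $k'-1\ge2k_0/3$. Hence $\gamma_j\le1/4$, $k'\gamma_j\le2\Delta_j$ and $g\lambda_{r+1}\ge k_0/3$. Also $\beta\le1/2$, so $\Sigma\succeq I/2$.

Let $\widetilde\Sigma$ be obtained from $\Sigma$ by subtracting $U_h\Gamma U_h^\top$ from each diagonal block in cluster $h$. It has unit diagonal, and $\widetilde\Sigma\succeq\Sigma/2\succeq I/4$. Moreover $\widetilde\Sigma V=V\Lambda$, and its other eigenvalues are at most $\lambda_{r+1}$. So $\widetilde\Sigma\in\mathcal F$ for $k=p$, with $A=V$. Steps II and III apply, and the left side of (29) is at least $c(\epsilon_n^2\wedge1)$.

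For Step IV, write the divergence as
$$\widetilde{\mathcal J}=\frac n2\|\widetilde\Sigma^{-1/2}(\widetilde\Sigma-\widetilde\Sigma')\widetilde\Sigma'^{-1/2}\|_F^2.$$
The lower bounds on $\widetilde\Sigma$ and $\widetilde\Sigma'$ and the triangle inequality give $\widetilde{\mathcal J}\le C\mathcal J+Cnq\gamma_j^2\zeta_a^2$. Since $k_0\ge\lambda_j\lambda_{r+1}$,
$$q\gamma_j^2\le\frac{C\lambda_{r+1}\Delta_j^2}{k_0^2}\le\frac C{k_0v_j}.$$
Thus (31) holds for $\widetilde{\mathcal J}$, and Step V completes the proof. ∎
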